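\documentclass[article,onecolumn]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Cf}{C_{\text{fully}}^{(\ell)}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Capacity of Fully Secure Distributed Multiplication of Structured Matrices Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user wants the product $AB$ from $N$ servers, any $\ell$ of which may collude. Chang and Tandon proved that the download capacity is $(N-\ell)/N$ when only $A$ is private, and asked for a converse when both matrices are private. We show that for structured matrices no algorithm can supply a tight one. In our setting $A$ and $B$ are block diagonal with arbitrarily many blocks. All blocks of a matrix lie in one set, its pattern, which is chosen secretly from a given finite list. The two matrices are encoded separately with independent randomness, security is perfect, and upload is free. For every fixed $N>\ell\geq 1$, we convert any Turing machine into such a task, with five patterns for $A$ and eleven for $B$, and a rational $\gamma>0$ such that $(a)$ the capacity is $(N-\ell)/N$ if the machine halts, and $(b)$ it is at most $(N-\ell)/N-\gamma$ otherwise. Hence the capacity cannot be approximated by an algorithm, and every sound effective method of proving converses fails to improve on $(N-\ell)/N$ for some task whose capacity is smaller. The main tool is a rigidity argument for arbitrary nonlinear schemes: on these tasks, a rate close to $(N-\ell)/N$ forces the answers to behave like shares of a sum.
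\end{abstract}

\section{Introduction}
Secure distributed matrix multiplication lets a user obtain a product $AB$ from $N$ servers while any $\ell$ of them learn nothing about the factors. Chang and Tandon \cite{CT} measured its efficiency by the number of desired bits per downloaded bit. They found the capacity $(N-\ell)/N$ for the one-sided problem, in which $B$ is public. For the fully secure problem, in which both factors are private, they gave a scheme and left two questions: to find a converse, and to extend the theory to other computations. The questions are related, because every function of two finite inputs is a product of matrices drawn from suitable sets.

In cryptography the fully secure problem is a case of homomorphic secret sharing. Shares in Shamir's scheme \cite{Shamir} can be added locally, and they can be multiplied locally when $N>2\ell$ \cite{BGW}. Fosli, Ishai, Kolobov and Wootters \cite{FIKW} characterized the download rate of linear schemes for polynomials of a given degree, and showed that nonlinear decoding with a small error can do better.

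In information theory, the scheme of \cite{CT} has been improved repeatedly \cite{Kakar,GASP,FT}. The closest work on converses for unrestricted schemes is that of Jia and Jafar \cite{JJ}. For batches of uniform matrices over large fields, they showed that the capacity is $1-\ell/N$ for outer products and tends to $(1-2\ell/N)^+$ as the inner dimension grows. Thus hiding the second matrix is sometimes free and sometimes not. One would like a general converse that tells these cases apart.

Several other problems in information theory are now known to have no algorithmic solution. They include network coding \cite{Li}, the entropic and almost entropic representability of matroids \cite{KY,Yashfe}, and the validity of information inequalities \cite{Bag}. Quantum capacity \cite{Xiao} and Gaussian network capacity \cite{Gauss} are uncomputable. In the capacity problems on this list, the reduction designs the network or the channel. Here the network is fixed, the links are noiseless, and the two sources are independent. Without the security constraint, one server could simply compute $AB$. Any hardness must therefore be extracted from that constraint.

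\textit{Main Contributions:} We study block diagonal matrices whose blocks all follow one secret pattern from a finite list. The two matrices are encoded with independent randomness and are perfectly secure. Our results hold for every $N>\ell\geq1$, with or without an honest majority.
\begin{itemize}
\item We attach a multiplication task to any system of binary matrix equations in which two of the variables range over all diagonal matrices. An exact solution gives capacity $(N-\ell)/N$. Conversely, any scheme with rate close to $(N-\ell)/N$ gives a solution up to errors of small rank. The scheme may be nonlinear and its upload is unrestricted.
\item We deduce that the capacity of such tasks is uncomputable, already with five patterns for $A$ and eleven for $B$. Moreover, the tasks with capacity below $(N-\ell)/N$ cannot be enumerated, so no effective collection of converse arguments is complete.
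\end{itemize}
To our knowledge these are the first results of this kind for secure distributed matrix multiplication. They concern structured inputs, and do not determine the capacity for uniformly distributed dense matrices.

Our source of hardness is the theorem of Bowen, Chapman, Lubotzky and Vidick on fixed points of finite permutations \cite{BCLV,BCV}. Xiao \cite{Xiao} used such fixed-point tests for quantum capacity, recovering the permutations from randomly sampled outputs. Our random diagonal matrices play a similar role. The demands in our tasks are alignment conditions of the type used in index coding \cite{MCJ}, and we obtain linearity from the polynomial Freiman--Ruzsa theorem \cite{GGMT}. The step specific to secure computation is the rigidity argument in Lemmas \ref{L:transport}--\ref{L:deficit}.

Section \ref{S:model} gives the model. Section \ref{S:equations} relates schemes to matrix equations, Section \ref{S:uncomputable} proves uncomputability, and Section \ref{S:conclusion} lists open problems.

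\section{System Model and Problem Formulation}\label{S:model}
Fix $N>\ell\geq1$ and a field $\F$. A \emph{task} consists of two finite lists of finite sets, $\mathcal{A}_x\subseteq\F^{m\times n}$ and $\mathcal{B}_y\subseteq\F^{n\times p}$, called \emph{patterns}. An input of length $k$ is a pair
\begin{align}
A=\mathrm{diag}(A_1,\dots,A_k),\qquad B=\mathrm{diag}(B_1,\dots,B_k),
\end{align}
where all $A_i$ belong to one set $\mathcal{A}_x$ and all $B_i$ belong to one set $\mathcal{B}_y$. The lists are public, while $x$ and $y$ are not. In the language of source coding, each matrix comes from a compound source. We assume that $AB$ is not constant.

A scheme of length $k$ has two randomized encoders. The first maps $A$ to shares $\widetilde{A}_1,\dots,\widetilde{A}_N$, and the second maps $B$ to $\widetilde{B}_1,\dots,\widetilde{B}_N$. The shares lie in arbitrary finite sets. The two encoders use independent randomness, as in the schemes of \cite{CT} and the model of \cite{JJ}. Server $i$ returns a function $Z_i$ of $(\widetilde{A}_i,\widetilde{B}_i)$. We write $Z=(Z_1,\dots,Z_N)$, and a subscript $\cL$ selects the servers in $\cL$. For every distribution of the input, we require
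\begin{align}
H(AB\mid Z)&=0,\label{decode}\\
I(A,B;\widetilde{A}_{\cL},\widetilde{B}_{\cL})&=0\qquad\text{for all }\cL\subseteq[1:N]\text{ with }|\cL|=\ell.\label{secure}
\end{align}
Condition (\ref{secure}) says that the law of any $\ell$ shares is the same for all inputs. In particular, $H(Z_i)$ does not depend on the input distribution. Entropies are in bits.

The rate is
\begin{align}
R=\frac{\max H(AB)}{\sum_{i=1}^N H(Z_i)},\label{rate}
\end{align}
where the maximum is over independent random inputs $A$ and $B$ of length $k$. The capacity $\Cf$ of the task is the supremum of $R$ over all lengths and all schemes. The numerator is only a normalization; see Remark \ref{R:variants}. We have $H(AB)=H(AB\mid Z_{\cL})\leq\sum_{i\notin\cL}H(Z_i)$, and averaging over $\cL$ gives the one-sided bound of \cite{CT},
\begin{align}
\Cf\leq\frac{N-\ell}{N}.\label{onesided}
\end{align}

\section{Fully Secure Matrix Multiplication at the One-Sided Rate}\label{S:equations}
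We first show that equality in (\ref{onesided}) can express the solvability of matrix equations. Let $q_1,\dots,q_r$ be polynomials over $\F_2$ in noncommuting variables $X=(X_1,\dots,X_t)$ and $D=(D_1,D_2)$. We substitute binary $k\times k$ matrices for the variables. The matrices $D_1,D_2$ are always diagonal, and $\E$ denotes the average over uniform $D$.

\begin{theorem}\label{T:equations}
From $N>\ell\geq1$ and $q_1,\dots,q_r$ one can compute an integer $c$ and a task of $0/1$ matrices, with five patterns for $A$ and eleven for $B$, such that the following hold over every field.
\begin{itemize}
\item[$(a)$] If for some $k$ there is an $X$ with $q_j(X,D)=0$ for all $j$ and all $D$, then $\Cf=(N-\ell)/N$.
\item[$(b)$] If $\epsilon\geq0$ and some scheme of length $k$ has rate at least $\frac{N-\ell}{N(1+\epsilon)}$, then there is a tuple $X$ of binary $k\times k$ matrices with $\E\rank q_j(X,D)\leq c\,\epsilon k$ for all $j$.
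\end{itemize}
\end{theorem}

The task acts on each of the $k$ blocks separately, whereas the matrices $X_i$ mix the blocks. The following example shows how such a matrix can enter a scheme.

\begin{example}
Suppose that $A$ carries $u,v\in\F_2^k$ and $B$ carries $w\in\F_2^k$. The user wants $u+w$ if $A$ has its first pattern, and $v$ if $A$ has its second pattern. Choose any $k\times k$ matrix $X$. The encoder of $B$ shares $(w,Xw)$. The encoder of $A$ shares $(u,v)$ for the first pattern and $(u,v+Xu)$ for the second, together with the name of the pattern. The servers add their shares, and the user recovers the sum $(s_1,s_2)$. For the first pattern $s_1=u+w$, and for the second $s_2+Xs_1=v$. So $X$ is a free parameter of the scheme.

Now let $B$ also carry a diagonal matrix $D_1$, which is passed on to the user, and let the first pattern also demand $D_1(u+v)$. The user sees $D_1(s_1+s_2)=D_1(u+v)+D_1(I+X)w$. The interference from $w$ vanishes exactly when $D_1(I+X)=0$. The new demand has become an equation in $X$.
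\end{example}

\noindent\textit{Proof of Theorem \ref{T:equations}}

We define the task, give the scheme for part $(a)$, and then prove the converse in part $(b)$.

\subsection{The Task}
Write each $q_j$ as a sum of words. Choose an integer $G\geq\max(r,2)$ larger than the total number of occurrences of the letters $X_i$. We may assume $t\geq1$. Put $s=Gt$, $h=4s$ and $\mathcal{V}=(\F_2^k)^h$. An element $\alpha\in\mathcal{V}$ has $h$ \emph{rows}, each in $\F_2^k$, and $\alpha_T$ denotes the rows in $T\subseteq[1:h]$. We write
\begin{align}
\alpha=(u_1,u_2,v_1,v_2),
\end{align}
where each part has $s$ rows. Each part is divided into $G$ groups of $t$ rows, for example $u_1=(u_{1,0},\dots,u_{1,G-1})$. Let $S$ be the map that moves group $g$ to group $g+1$, discards the last group, and puts zero in group $0$.

We define six \emph{tests}. Test $j$ consists of a set of rows $T_j$ and a linear map $\pi_j$ on $\mathcal{V}$. With $(M_1,M_2,M_3,M_4)=(0,I,S,S^{\mathsf T})$, the first five are
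\begin{align}
T_j&=\text{the rows of }u_1,&\pi_j\alpha&=(u_2+M_ju_1,\;v_2+M_jv_1),\qquad j=1,2,3,4,\\
T_5&=\text{the rows of }u_2,&\pi_5\alpha&=(u_1,v_1).
\end{align}

The set $T_6$ consists of the first row $\xi$ of $u_{1,0}$, and $\pi_6$ depends on $D$. Consider evaluating every $q_j(X,D)\xi$ by applying each word to $\xi$ from right to left. Give each occurrence of a letter $X_i$ its own \emph{gate} $g\in[1:G-1]$, in order of evaluation, and let $i(g)$ be the index of that letter. Regard row $i(g)$ of $v_{1,g}$ as the output of gate $g$. The input $L_g$ of gate $g$ is then a linear form in $\xi$ and the outputs of earlier gates. The final value $L'_j$ of $q_j$ is also a linear form in $\xi$ and the gate outputs. The coefficients of these forms are polynomials in $D_1,D_2$. Define
\begin{align}
\pi_6\alpha=\Big(\big(u_{1,g}+e_{i(g)}\otimes L_g\big)_{\text{gates }g},\;L'_1,\dots,L'_r\Big),
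\end{align}
where $e_i\otimes L$ is the group with $L$ in row $i$ and zero elsewhere. Induction on the gates gives the following property.
\begin{itemize}
\item[(P)] Let $\overline{X}$ be a $tk\times tk$ matrix with diagonal blocks $X_1,\dots,X_t$. If $v_1=(I_G\otimes\overline{X})u_1$ and $u_{1,g}=e_{i(g)}\otimes L_g$ for all gates $g$, then $L'_j=q_j(X,D)\xi$ for all $j$.
\end{itemize}

The matrix $A$ carries \emph{data} $\alpha\in\mathcal{V}$, and $B$ carries data $\beta=(D,w)$ with $D$ arbitrary and $w\in\mathcal{V}$. Let $\mathcal{T}=\{\emptyset,T_1,T_5,T_6\}$. The patterns are as follows.
\begin{itemize}
\item For $A$: a pattern $x_T$ for each $T\in\mathcal{T}$, in which $\alpha_T=0$, and a pattern $x_\star$, in which $\alpha$ is arbitrary.
\item For $B$: a pattern $y_U$ for each $U\in\mathcal{T}\cup\{[1:h]\}$, in which $w$ vanishes outside $U$, and a pattern $y^j$ for each test $j$, in which $w$ vanishes outside $T_j$.
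\end{itemize}
The desired result is $(D,\Gamma)$, where $\Gamma$ is given by
\begin{align}
\begin{array}{c|c}
\text{patterns}&\Gamma\\ \hline
(x_T,\,y_U)&\alpha+w\\
(x_\star,\,y_\emptyset)&\alpha\\
(x_{T_j},\,y^j)&\alpha+w\\
(x_\emptyset,\,y^j)&\big((\alpha+w)_{T_j},\;\pi_j\alpha\big)\\
(x_\star,\,y^j)&(v_1,v_2)\\
\text{all other pairs}&0.
\end{array}\label{table}
\end{align}
Every entry has at most $h$ rows, and we pad it with zeros to exactly $h$ rows.

For $i\in[1:k]$, position $i$ of the result depends only on the patterns, on position $i$ of $\alpha$ and $w$, and on the $i$th diagonal entries of $D$. Let $A_i$ be the indicator row vector of the pair (pattern of $A$, position $i$ of $\alpha$). Let $B_i$ be the $0/1$ matrix whose row indexed by such a pair lists the corresponding $h+2$ bits of the result. Then $B_i$ depends only on the pattern of $B$ and position $i$ of $\beta$, and $A_iB_i$ is position $i$ of $(D,\Gamma)$ over every field. This defines the task, and we identify $AB$ with $(D,\Gamma)$.

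Call a pair of patterns \emph{full} if independent uniform data make $AB$ uniform on $(h+2)k$ bits. The pairs
\begin{align}
(x_\emptyset,y_U),\qquad(x_\star,y_\emptyset),\qquad(x_T,y_T),\qquad(x_{T_j},y^j)\label{full}
\end{align}
are full. Hence the numerator of (\ref{rate}) is $(h+2)k$. These pairs form a \emph{connected} bipartite graph on all sixteen patterns.

\subsection{Achievable Scheme}
Let $X$ be an exact solution. By taking direct sums, we may make its size $k$ arbitrarily large. Put $\mathbf{X}=I_G\otimes\mathrm{diag}(X_1,\dots,X_t)$ and
\begin{align}
\Lambda=\{\alpha\in\mathcal{V}:v_1=\mathbf{X}u_1,\ v_2=\mathbf{X}u_2\},\qquad
\Phi\alpha=(u_1,u_2,v_1+\mathbf{X}u_1,v_2+\mathbf{X}u_2).
\end{align}
The map $\Phi$ is its own inverse, and the last two parts of $\Phi\alpha$ vanish when $\alpha\in\Lambda$.

For every $j$, $D$ and $w$ there is a vector $\psi_j(D,w)$ with
\begin{align}
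\psi_j\in\Lambda,\qquad(\psi_j)_{T_j}=w_{T_j},\qquad\pi_j\psi_j=0.\label{align}
\end{align}
For $j\leq4$, take $u_1=w_{T_j}$ and $u_2=M_ju_1$, and use $M_j\mathbf{X}=\mathbf{X}M_j$. For $j=5$, take $u_1=0$ and $u_2=w_{T_5}$. For $j=6$, take $\xi=w_{T_6}$, fill in the gates in order, set the remaining rows of $u_1,u_2$ to zero, and use (P).

The encoder of $A$ sets $\varphi=\Phi\alpha$ for the pattern $x_\star$ and $\varphi=\alpha$ otherwise. The encoder of $B$ sets $\psi=\psi_j(D,w)$ for the pattern $y^j$ and $\psi=w$ otherwise. They form the bit strings $(x,0,0,\varphi)$ and $(0,y,D,\psi)$, where $x,y$ name the patterns. Each string is shared by the one-sided scheme of \cite{CT} over a finite field of characteristic two with more than $N$ elements. That is, every $N-\ell$ symbols become the low coefficients of a polynomial whose $\ell$ high coefficients are fresh uniform keys, and the servers receive its values at distinct nonzero points. Any $\ell$ shares are uniform, so (\ref{secure}) holds.

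Each server returns the sum of its two shares. By interpolation the user obtains $x$, $y$, $D$ and $\varphi+\psi$. The first five lines of (\ref{table}) are decoded as follows.
\begin{itemize}
\item For $(x_T,y_U)$, the sum is the desired result.
\item For $(x_\star,y_\emptyset)$, the user applies $\Phi$.
\item For $(x_{T_j},y^j)$, the rows $T_j$ of the sum give $w$. This gives $\psi$, and then $\alpha$.
\item For $(x_\emptyset,y^j)$, the user reads the rows $T_j$ of the sum and applies $\pi_j$ to the sum. This is correct by (\ref{align}).
\item For $(x_\star,y^j)$, the last two parts of $\Phi(\varphi+\psi)=\alpha+\Phi\psi$ are those of $\alpha$.
\end{itemize}
The download is $\frac{N}{N-\ell}(h+2)k+O(1)$ bits. Letting $k\to\infty$ and using (\ref{onesided}) proves part $(a)$.

\subsection{Converse}
Fix a scheme as in part $(b)$. We write $\mu\lesssim\nu$ if $\mu\leq\nu+O(\epsilon k)$, and $U\preceq V$ if $H(U\mid V)\lesssim0$. Every implied constant can be computed from $N$ and the polynomials, and depends neither on $k$ nor on the scheme. The relation $\preceq$ is transitive. If $U\preceq(V,W)$ and $W$ is independent of $(U,V)$, then $U\preceq V$; we call this \emph{dropping} $W$. We also use the standard inequality
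\begin{align}
H(U\mid Q)\leq H(U\mid V,Q)+H(U\mid W,Q)+I(V;W\mid Q).\label{common}
\end{align}

Let $\cJ$ be any set of $\ell$ servers. Uniform data on a full pair show that $\sum_{i\notin\cJ}H(Z_i)\gtrsim(h+2)k$. By the assumption on the rate, the average of these sums over $\cJ$ is at most $(1+\epsilon)(h+2)k$. Hence each of them is $\lesssim(h+2)k$. The sums do not depend on the input, so $H(Z\mid Z_{\cJ})\lesssim(h+2)k$ for every input distribution. Since $AB\preceq Z$ and $Z_{\cJ}$ is independent of the input, uniform data satisfy
\begin{align}
H(Z\mid Z_{\cJ},D)&\lesssim hk&&\text{for every pair of patterns,}\label{budget}\\
Z&\preceq(Z_{\cJ},\alpha,\beta)&&\text{for every full pair.}\label{tight}
\end{align}

\textit{Step 1: The answers behave like shares of a sum.}
We run the scheme on several inputs at once. Fix one set $\cL$ of $\ell$ servers, and draw $\widetilde{A}_{\cL}$ and $\widetilde{B}_{\cL}$ independently from their laws. To draw an \emph{$A$-sample} of a given pattern, choose fresh uniform data $\alpha$ for that pattern. Then draw a vector $a$ of $N$ shares from the law of the encoder on this input, conditioned on $a_{\cL}=\widetilde{A}_{\cL}$. A \emph{$B$-sample} $b$ with data $\beta$ is drawn in the same way. Different samples are conditionally independent given $(\widetilde{A}_{\cL},\widetilde{B}_{\cL})$. Let $Z(a,b)$ be the answers computed from $a$ and $b$.

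By (\ref{secure}), each tuple $(\alpha,a,\beta,b)$ has the law of an actual run of the scheme. The $A$-samples are jointly independent of the $B$-samples. The data of any one sample are independent of the collection of all other samples. Finally, $Z_{\cL}(a,b)$ is the same for all pairs, and we denote it by $Z_{\cL}$.

\begin{lemma}\label{L:transport}
Let $a,a',b,b'$ be samples of any patterns, with data $\alpha,\alpha',\beta,\beta'$. For every set $\cJ$ of $\ell$ servers,
\begin{align}
Z_{\cJ}(a,b')\preceq\big(Z_{\cJ}(a,b),\beta,\beta'\big),\qquad
Z_{\cJ}(a',b)\preceq\big(Z_{\cJ}(a,b),\alpha,\alpha'\big).
\end{align}
The same relations hold with $Z$ in place of $Z_{\cJ}$.
\end{lemma}
\begin{IEEEproof}
The first relation involves $a$ only through $a_{\cJ}$. This variable is independent of the $B$-samples, and its law does not depend on the pattern. We may therefore choose the pattern of $a$ freely.

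Suppose first that some pattern forms a full pair with the patterns of both $b$ and $b'$, and give $a$ that pattern. By (\ref{tight}),
\begin{align}
Z_{\cL}\preceq\big(Z_{\cJ}(a,b),\alpha,\beta\big),\qquad Z_{\cJ}(a,b')\preceq(Z_{\cL},\alpha,\beta').
\end{align}
Hence $Z_{\cJ}(a,b')\preceq(Z_{\cJ}(a,b),\beta,\beta',\alpha)$. By (\ref{secure}), $\alpha$ is independent of $(a_{\cJ},b,b',\beta,\beta')$, so we can drop it.

In general, the graph (\ref{full}) is connected. We can thus join $b$ to $b'$ by a chain of at most nine new $B$-samples in which consecutive patterns have a common full partner. Apply the first case along the chain, and drop the data of the new samples. The second relation is proved symmetrically. For the last statement, cover $[1:N]$ by sets of size $\ell$.
\end{IEEEproof}

If the answers were a sum of a function of $a$ and a function of $b$, then three corners of a rectangle would determine the fourth. The next lemma shows that our scheme has this property up to $O(\epsilon k)$ bits, even for pairs of patterns that are not full.

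\begin{lemma}\label{L:rectangle}
For four different samples of any patterns, $Z(a',b')\preceq\big(Z(a,b),Z(a',b),Z(a,b')\big)$.
\end{lemma}
\begin{IEEEproof}
Fix $\cJ$. Let $z_{00},z_{10},z_{01},z_{11}$ be the values of $Z_{\cJ}$ at $(a,b),(a',b),(a,b'),(a',b')$. Put $V=(\alpha,\alpha')$, $W=(\beta,\beta')$ and $Q=(z_{00},z_{10},z_{01})$. Then
\begin{align}
I(V;W\mid Q)&\leq I(V,z_{10};W,z_{01}\mid z_{00})\nonumber\\
&\leq I(V;W\mid z_{00})+H(z_{10}\mid z_{00},V)+H(z_{01}\mid z_{00},W)\stackrel{(a)}{\lesssim}0,
\end{align}
where $(a)$ uses Lemma \ref{L:transport} and the mutual independence of $V$, $W$ and $z_{00}$, which follows from (\ref{secure}). Lemma \ref{L:transport} also gives $z_{11}\preceq(z_{01},V)$ and $z_{11}\preceq(z_{10},W)$. By (\ref{common}), $z_{11}\preceq Q$. Now cover $[1:N]$ by sets $\cJ$.
\end{IEEEproof}

\textit{Step 2: One random vector passes all six tests.}
For a random $\alpha=(u_1,u_2,v_1,v_2)\in\mathcal{V}$ and an independent uniform $D$, define
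\begin{align}
\Delta(\alpha)=H(\alpha\mid u_1,u_2)+\sum_{j=1}^{6}\Big(|T_j|k-H(\alpha_{T_j}\mid D,\pi_j\alpha)\Big).\label{Delta}
\end{align}
All seven terms are nonnegative. They all vanish for a uniform element of the subspace $\Lambda$ in the achievable scheme.

\begin{lemma}\label{L:deficit}
There is a random vector $\alpha\in\mathcal{V}$ with $\Delta(\alpha)\lesssim0$.
\end{lemma}
\begin{IEEEproof}
Draw samples $a$, $a^\star$, $b^\star$ of patterns $x_\emptyset$, $x_\star$, $y_{[1:h]}$, with data $\alpha$, $\alpha^\star$, $\beta^\star$. Let $v^\star$ be the last two parts of $\alpha^\star$, and put
\begin{align}
Y=\big(Z(a^\star,b^\star),Z(a,b^\star)\big),\qquad\Theta=(Y,v^\star).
\end{align}
We will condition $\alpha$ on a suitable value of $\Theta$.

For any $B$-sample $b$ with data $\beta$, we have
\begin{align}
\alpha\preceq\big(Z(a,b),\beta\big),\qquad\alpha^\star\preceq\big(Z(a^\star,b),\beta\big).\label{recover}
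\end{align}
Indeed, take a new sample $b'$ of pattern $y_\emptyset$. By (\ref{table}) and Lemma \ref{L:transport}, $\alpha\preceq Z(a,b')\preceq(Z(a,b),\beta,\beta')$, and we drop $\beta'$. The same argument applies to $\alpha^\star$.

Similarly, $\beta^\star\preceq(Z(a,b^\star),\alpha)\preceq(Z(a^\star,b^\star),\alpha^\star,\alpha)$, and we drop $\alpha$. Together with (\ref{recover}) for $b=b^\star$, this gives
\begin{align}
(\alpha,\beta^\star)\preceq(Y,\alpha^\star).\label{graph}
\end{align}
It follows that
\begin{align}
H(\alpha\mid\Theta)\lesssim H(\alpha^\star\mid\Theta)\leq2sk,\label{small}
\end{align}
and that
\begin{align}
H(\alpha^\star\mid Y)&\stackrel{(a)}{\gtrsim}H(\alpha^\star,\alpha,\beta^\star\mid Y)
\stackrel{(b)}{\geq}(3h+2)k-H(Y\mid Z_{\cL})\stackrel{(c)}{\gtrsim}hk.\label{large}
\end{align}
Here $(a)$ is (\ref{graph}), and $(b)$ holds because $Z_{\cL}$ is part of $Y$ and is independent of the data. For $(c)$, the diagonal matrices in $\beta^\star$ have entropy $2k$. Given them and $Z_{\cL}$, each half of $Y$ has entropy $\lesssim hk$ by (\ref{budget}).

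Now fix a test $j$, and draw a sample $b$ of pattern $y^j$ with data $(D,w)$. Put $W=(Z(a^\star,b),Z(a,b))$. Then
\begin{align}
I(w;W\mid Y,D)&=H(W\mid Y,D)-H(W\mid Y,D,w)\nonumber\\
&\stackrel{(a)}{\lesssim}H\big(Z(a^\star,b)\mid Z_{\cL},D\big)-H(\alpha^\star\mid Y,D,w)\stackrel{(b)}{\lesssim}hk-hk=0.
\end{align}
Step $(a)$ uses Lemma \ref{L:rectangle} for the first term and (\ref{recover}) for the second. Step $(b)$ uses (\ref{budget}), (\ref{large}), and the independence of $(D,w)$ from $(\alpha^\star,Y)$. By (\ref{table}), $(v^\star,\pi_j\alpha,(\alpha+w)_{T_j})\preceq W$. Therefore
\begin{align}
0\gtrsim I\big(w;(\alpha+w)_{T_j}\mid\Theta,D,\pi_j\alpha\big)=|T_j|k-H(\alpha_{T_j}\mid\Theta,D,\pi_j\alpha),\label{passes}
\end{align}
where the equality holds because $w_{T_j}$ is uniform and independent of $(\alpha,\Theta,D)$.

Tests $1$ and $5$ in (\ref{passes}) give $H(u_1\mid u_2,\Theta)\gtrsim sk$ and $H(u_2\mid\Theta)\gtrsim sk$. With (\ref{small}), we obtain $H(\alpha\mid u_1,u_2,\Theta)\lesssim0$. Since $D$ is independent of $(\alpha,\Theta)$, the average over $\theta$ of $\Delta(\alpha\mid\Theta=\theta)$ is $\lesssim0$. Choose a value $\theta$ that is no worse than the average.
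\end{IEEEproof}

\textit{Step 3: From the random vector to matrices.}
The scheme plays no further role. For random vectors $P,P'$ in a finite binary vector space, the Ruzsa distance is $d[P;P']=H(P+P')-\frac12H(P)-\frac12H(P')$, computed with independent copies. We use two known results.

\begin{fact}[{\cite[Theorem 1.8]{GGMT}}]\label{F:pfr}
There is a subspace $K$ with $d[P;U_K]\leq6\,d[P;P']$, where $U_K$ is uniform on $K$.
\end{fact}

\begin{fact}[{\cite{Tao}; see \cite[Lemma A.2]{GGMT}}]\label{F:bsg}
If $P_1,P_2$ are jointly distributed and $\Sigma=P_1+P_2$, then
\begin{align}
\sum_\sigma\Pr(\Sigma=\sigma)\,d\big[(P_1\mid\Sigma=\sigma);(P_2\mid\Sigma=\sigma)\big]\leq3I(P_1;P_2)+2H(\Sigma)-H(P_1)-H(P_2).\label{bsg}
\end{align}
\end{fact}

\begin{lemma}\label{L:linear}
There are a random vector $\alpha\in\mathcal{V}$ and a fixed $sk\times sk$ matrix $\mathbf{X}$ such that $\Delta(\alpha)\lesssim0$ and $H(v_i+\mathbf{X}u_i)\lesssim0$ for $i=1,2$.
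\end{lemma}
\begin{IEEEproof}
Let $\alpha$ be any vector with $\Delta(\alpha)\lesssim0$. Put $P_i=(u_i,v_i)$ and $\Sigma=P_1+P_2$. Tests $1$ and $5$ give $H(u_1,u_2)\gtrsim2sk$, and the first term of (\ref{Delta}) gives $H(\alpha)\lesssim2sk$. For $j\leq5$ we have $H(\pi_j\alpha)\leq H(\alpha)-H(\alpha_{T_j}\mid\pi_j\alpha)\lesssim sk$. Taking $j=5,1,2$, we find that each of $P_1,P_2,\Sigma$ has entropy $\lesssim sk$. Each of $u_1,u_2,u_1+u_2$ has entropy $\gtrsim sk$. Consequently
\begin{align}
v_1\preceq u_1,\qquad v_2\preceq u_2,\qquad v_1+v_2\preceq u_1+u_2.\label{functions}
\end{align}
Any two of $P_1,P_2,\Sigma$ determine $\alpha$, so their pairwise mutual informations are $\lesssim0$. The right side of (\ref{bsg}) is therefore $\lesssim0$.

We next explain how a subspace gives a matrix. Let $P=(u,v)$ be random, let $K$ be a subspace, and put
\begin{align}
\delta=d[P;U_K]=H(P\bmod K)+\tfrac12\big(\dim K-H(P)\big).
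\end{align}
Then $\dim K\leq H(P)+2\delta$. Since $H(P)\leq H(P\bmod K)+\dim K$, we also have $H(P\bmod K)\leq2\delta$. Let $K_1$ be the projection of $K$ to the first component, and let $K_0=\{v':(0,v')\in K\}$. Then $H(u)\leq\dim K_1+2\delta$, so
\begin{align}
\dim K_0=\dim K-\dim K_1\leq H(v\mid u)+4\delta.
\end{align}
Choose a matrix $\mathbf{X}$ with $(u',\mathbf{X}u')\in K$ for all $u'\in K_1$. The map $(u',v')\mapsto v'+\mathbf{X}u'$ sends $K$ into $K_0$. Hence
\begin{align}
H(v+\mathbf{X}u)\leq H(P\bmod K)+\dim K_0\leq H(v\mid u)+6\delta.\label{tomatrix}
\end{align}

Start with the vector of Lemma \ref{L:deficit}. For each $\sigma$, apply Fact \ref{F:pfr} to the two conditional laws in (\ref{bsg}), and then apply (\ref{tomatrix}). Averaging and using (\ref{functions}), we obtain matrices $\mathbf{X}_\sigma$ with
\begin{align}
H(v_1+\mathbf{X}_\Sigma u_1\mid\Sigma)\lesssim0.\label{Xsigma}
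\end{align}
Conditioning on $\Sigma$ itself would reveal too much about $\alpha$, so we use a conditional copy, as in \cite{ZY}. Let $\Sigma'$ have the same joint law with $P_1$ as $\Sigma$, and be conditionally independent of $\alpha$ given $P_1$. Then (\ref{Xsigma}) holds for $\Sigma'$, and $I(\Sigma';\alpha)=I(\Sigma;P_1)\lesssim0$. Conditioning on $\Sigma'$ increases each term of (\ref{Delta}) by at most $I(\Sigma';\alpha)$ on average. We can thus fix a value of $\Sigma'$ and obtain a new vector $\alpha$ and a matrix $\mathbf{X}$ with $\Delta(\alpha)\lesssim0$ and $H(v_1+\mathbf{X}u_1)\lesssim0$.

The first paragraph applies to the new vector as well. By (\ref{functions}), $v_2+\mathbf{X}u_2\preceq u_2$. Moreover,
\begin{align}
v_2+\mathbf{X}u_2=(v_1+v_2)+\mathbf{X}(u_1+u_2)+(v_1+\mathbf{X}u_1)\preceq u_1+u_2.
\end{align}
Since $I(u_2;u_1+u_2)\lesssim0$, inequality (\ref{common}) gives $H(v_2+\mathbf{X}u_2)\lesssim0$.
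\end{IEEEproof}

Take $\alpha$ and $\mathbf{X}$ from Lemma \ref{L:linear}, and put $\eta_i=v_i+\mathbf{X}u_i$. For any matrix $Q(D)$ that is a function of $D$,
\begin{align}
Q(D)\alpha_{T_j}\preceq(D,\pi_j\alpha)\quad\Longrightarrow\quad\E\rank Q(D)\lesssim0.\label{rankrule}
\end{align}
This holds because
\begin{align}
|T_j|k\lesssim H(\alpha_{T_j}\mid D,\pi_j\alpha)\lesssim H\big(\alpha_{T_j}\mid D,Q(D)\alpha_{T_j}\big)\leq|T_j|k-\E\rank Q(D).
\end{align}

For $j=3,4$ we have the identity
\begin{align}
(M_j\mathbf{X}+\mathbf{X}M_j)u_1=(v_2+M_jv_1)+\mathbf{X}(u_2+M_ju_1)+\eta_2+M_j\eta_1.
\end{align}
The right side is $\preceq\pi_j\alpha$. By (\ref{rankrule}), the commutators of $\mathbf{X}$ with $S$ and $S^{\mathsf T}$ have rank $\lesssim0$. The same is then true of its commutator with $S^g(I+SS^{\mathsf T})(S^{\mathsf T})^{g'}$, the map that moves group $g'$ to group $g$ and discards the other groups. View $\mathbf{X}$ as a $G\times G$ array of blocks. These commutators show that its off-diagonal blocks, and the differences between its diagonal blocks, have rank $\lesssim0$. If $\overline{X}$ is its first diagonal block, then $\eta=v_1+(I_G\otimes\overline{X})u_1$ has entropy $\lesssim0$.

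Let $X_1,\dots,X_t$ be the $k\times k$ diagonal blocks of $\overline{X}$. By (P), for fixed $D$ the linear map $\alpha\mapsto q_j(X,D)\xi$ vanishes wherever both $\eta$ and $\pi_6\alpha$ vanish. It is therefore a function of $(D,\eta,\pi_6\alpha)$, and so $q_j(X,D)\xi\preceq(D,\pi_6\alpha)$. Applying (\ref{rankrule}) to test $6$ gives $\E\rank q_j(X,D)\lesssim0$. This proves part $(b)$, and with it Theorem \ref{T:equations}.

\section{Uncomputability of the Capacity with $\ell$ Colluding Servers}\label{S:uncomputable}
We now choose the equations so that even their approximate solvability detects halting.

\begin{theorem}\label{T:main}
Fix $N>\ell\geq1$ and any field. There is an algorithm that maps a Turing machine to a rational $\gamma>0$ and a task of $0/1$ matrices in the model of Section \ref{S:model}, with five patterns for $A$ and eleven for $B$, such that
\begin{align}
\Cf&=\frac{N-\ell}{N}&&\text{if the machine halts,}\\
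\Cf&\leq\frac{N-\ell}{N}-\gamma&&\text{if it does not.}
\end{align}
\end{theorem}

Both $\gamma$ and the dimensions of the blocks depend on the machine. Before the proof, we record what the theorem means for converses.

\begin{corollary}
For every fixed $N>\ell\geq1$, the following hold for tasks with five patterns for $A$ and eleven for $B$.
\begin{itemize}
\item[$(a)$] No algorithm takes a task and a rational $\delta>0$ and returns $\Cf$ to within $\delta$.
\item[$(b)$] For every sound proof system whose theorems are recursively enumerable, there is a task for which $\Cf<(N-\ell)/N$ is true and cannot be proved in the system.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
An algorithm as in $(a)$, run with $\delta=\gamma/3$, would decide halting. If $(b)$ failed, a search through the theorems of the system would enumerate the machines that do not halt.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{T:main}}
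Let $\mathcal{W}$ be a finite set of words in finitely many generators and their inverses, and let $\mathcal{R}$ be a family of subsets of $\mathcal{W}$. Assign a permutation of $[1:k]$ to each generator. A point is \emph{rejected} if the set of words in $\mathcal{W}$ that fix it belongs to $\mathcal{R}$.

\begin{fact}[{\cite[Theorems 7.3 and 7.4]{BCLV}, \cite[Theorem 1.1]{BCV}}]\label{F:sofic}
From a Turing machine one can compute $\mathcal{W}$, $\mathcal{R}$ and a rational $\lambda>0$ with the following properties. If the machine halts, then some assignment, for some $k$, has no rejected point. Otherwise every assignment, for every $k$, has at least $\lambda k$ rejected points.
\end{fact}

In \cite{BCLV} a test is a distribution on finitely many such conditions, called challenges. The form above is obtained by rejecting a point whenever it fails some challenge of positive probability.

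We use variables $X_g,X'_g$ for each generator $g$, and variables $F_\omega,Q_{\omega,1},Q_{\omega,2},Q_{\omega,3}$ for each $\omega\in\mathcal{W}$. Let $X_\omega$ be the word $\omega$ with $X_g$ in place of $g$ and $X'_g$ in place of $g^{-1}$. Write $[U,V]=UV+VU$. We apply Theorem \ref{T:equations} to the polynomials
\begin{align}
&X_gX'_g+1,\qquad[D_1,X_gD_2X'_g],\label{eq1}\\
&[D_1,F_\omega],\qquad[D_1,Q_{\omega,i}],\label{eq2}\\
&1+F_\omega+Q_{\omega,1}+Q_{\omega,2}+Q_{\omega,3},\qquad(X_\omega+1)F_\omega,\qquad Q_{\omega,i}X_\omega Q_{\omega,i},\label{eq3}\\
&\prod_{\omega\in\mathcal{U}}F_\omega\prod_{\omega\in\mathcal{W}\setminus\mathcal{U}}(1+F_\omega),\label{eq4}
\end{align}
for all $g$, $\omega$, $i\in\{1,2,3\}$ and $\mathcal{U}\in\mathcal{R}$. The products in (\ref{eq4}) are taken in any fixed order. We identify a binary diagonal matrix with its support, whose size is its rank.

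Suppose that the machine halts, and take an assignment with no rejected point. Let $X_g$ and $X'_g$ be the permutation matrix of $g$ and its inverse. Let $F_\omega$ be the set of fixed points of $\omega$. Color the other cycles of $\omega$ properly with three colors, and let the $Q_{\omega,i}$ be the color classes. All the polynomials vanish for every $D$, so $\Cf=(N-\ell)/N$ by Theorem \ref{T:equations}$(a)$.

For the other direction, take any scheme, and write its rate as $\frac{N-\ell}{N(1+\epsilon)}$. Theorem \ref{T:equations}$(b)$ gives $k\times k$ matrices for which each polynomial has average rank $\lesssim0$. Write $U\approx V$ if $\rank(U+V)\lesssim0$.

If a matrix depends linearly on a diagonal matrix $E$, then its largest rank is at most twice its average rank. To see this, write $E=E'+(E+E')$ with $E'$ uniform. Applying this to $D_1$ and $D_2$ in turn shows that the commutators in (\ref{eq1}) and (\ref{eq2}) are $\approx0$ for \emph{every} $D$. In the next two lemmas, $E$ and $E'$ range over diagonal matrices, and all bounds are uniform in them.

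\begin{lemma}\label{L:diagonal}
If $[E,U]\approx0$ for all $E$, then $U\approx U'$ for some diagonal matrix $U'$.
\end{lemma}
\begin{IEEEproof}
Choose disjoint sets $J,J'$ of the largest common size $\rho$ such that the submatrix $U[J,J']$ is invertible, allowing $\rho=0$. It is also a submatrix of $[E,U]$ when $E$ has support $J$, so $\rho\lesssim0$. For distinct $i,j\notin J\cup J'$, maximality makes $U[J\cup\{i\},J'\cup\{j\}]$ singular. Thus
\begin{align}
U_{ij}=U[i,J']\,U[J,J']^{-1}\,U[J,j].
\end{align}
Outside $2\rho$ rows and $2\rho$ columns, $U$ is therefore a diagonal matrix plus a matrix of rank at most $\rho$. So it is within rank $5\rho$ of a diagonal matrix.
\end{IEEEproof}

\begin{lemma}\label{L:permutation}
If $UU'\approx I$ and $[E',UEU']\approx0$ for all $E,E'$, then $U\approx\Pi$ and $U'\approx\Pi^{-1}$ for some permutation matrix $\Pi$.
\end{lemma}
\begin{IEEEproof}
We have $\rank U\gtrsim k$, so a change of rank $\lesssim0$ makes $U$ invertible. Then $U'\approx U^{-1}$, and we may assume $U'=U^{-1}$. By Lemma \ref{L:diagonal}, for each $E$ there is a diagonal matrix $\theta(E)\approx UEU^{-1}$. Hence $\theta(E+E')\approx\theta(E)+\theta(E')$.

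A Boolean function on $\F_2^k$ that violates additivity on a fraction $\delta$ of all pairs differs from some linear function on at most a fraction $\delta$ of all points \cite{BLR,BCHKS}. Apply this to each diagonal entry of $\theta$, and add the bounds. We obtain a linear map $\chi=(\chi_1,\dots,\chi_k)$ on diagonal matrices such that $\theta(E)+\chi(E)$ has average rank $\lesssim0$. The matrix $UEU^{-1}+\chi(E)$ is linear in $E$ and has average rank $\lesssim0$. Therefore
\begin{align}
UEU^{-1}\approx\chi(E)\qquad\text{for every }E.\label{chi}
\end{align}
In particular, $\chi(I)\approx I$ and $\chi(EE')\approx\chi(E)\chi(E')$.

The first relation shows that only $O(\epsilon k)$ of the forms $\chi_j$ are zero. If $\chi_j$ involves two or more entries of $E$, then $\chi_j(EE')+\chi_j(E)\chi_j(E')$ is a nonzero bilinear form. Such a form equals $1$ on at least a quarter of all pairs, so by the second relation there are only $O(\epsilon k)$ such indices $j$. For every remaining $j$, we have $\chi_j(E)=E_{\kappa(j),\kappa(j)}$ for some index $\kappa(j)$.

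Let $E$ be the set of indices outside the image of $\kappa$. Then $\chi(E)\approx0$, and (\ref{chi}) gives $E\approx0$. Hence $\kappa$ agrees with a permutation outside $O(\epsilon k)$ indices. There is thus a permutation matrix $\Pi$ with $\Pi E\Pi^{-1}\approx UEU^{-1}$ for all $E$, that is, $[E,\Pi^{-1}U]\approx0$. By Lemma \ref{L:diagonal}, $\Pi^{-1}U$ is within rank $O(\epsilon k)$ of a diagonal matrix. That matrix is binary and has rank $\gtrsim k$, so it is $\approx I$. We conclude that $U\approx\Pi$ and $U^{-1}\approx\Pi^{-1}$.
\end{IEEEproof}

By these lemmas, we can replace each pair $X_g,X'_g$ by a permutation matrix and its inverse, and each $F_\omega$ and $Q_{\omega,i}$ by a diagonal matrix. The polynomials (\ref{eq3}) and (\ref{eq4}) remain $\approx0$.

We claim that $F_\omega$ differs from the set of fixed points of $\omega$ in $O(\epsilon k)$ places. The rank of $Q_{\omega,i}X_\omega Q_{\omega,i}$ is its number of nonzero entries, which is at least the number of fixed points in $Q_{\omega,i}$. By the first polynomial in (\ref{eq3}), all but $O(\epsilon k)$ points lie in $F_\omega$ or in some $Q_{\omega,i}$. So all but $O(\epsilon k)$ fixed points lie in $F_\omega$. In the other direction, each point $j\in F_\omega$ that is moved by $\omega$ contributes the column $e_j+e_{\omega(j)}$ to $(X_\omega+1)F_\omega$. The only dependencies among these columns come from whole cycles, which have length at least two. The rank is thus at least half the number of such points. This proves the claim.

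It follows that the diagonal matrix (\ref{eq4}) differs in $O(\epsilon k)$ places from the set of points whose fixing words are exactly $\mathcal{U}$. Summing over $\mathcal{U}\in\mathcal{R}$, the number of rejected points is at most $c'\epsilon k$ for a computable positive integer $c'$. If the machine does not halt, Fact \ref{F:sofic} forces $\epsilon\geq\lambda/c'$. This holds for every scheme of every length. Theorem \ref{T:main} follows with
\begin{align}
\gamma=\frac{N-\ell}{N}\cdot\frac{\lambda}{c'+\lambda}.
\end{align}

\begin{remark}\label{R:variants}
The converse uses (\ref{decode}) only in the form $AB\preceq Z$. By Fano's inequality, Theorem \ref{T:main} therefore also holds if the maximal decoding error is only required to vanish as $k\to\infty$, with security still perfect. Moreover, the proof shows that the limiting download per block is uncomputable. This statement does not depend on the numerator chosen in (\ref{rate}).
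\end{remark}

\section{Conclusions}\label{S:conclusion}
We considered fully secure multiplication of independently encoded block diagonal matrices with secret patterns. For the tasks constructed here, a rate near the one-sided bound forces the answers to behave like shares of a sum, and the alignment of that sum encodes matrix equations. As a result, for every $N>\ell\geq1$ the capacity is uncomputable from the description of the task, and no effective method gives a tight converse for all tasks. Three questions remain open: $(a)$ whether the capacity is still uncomputable with one pattern for each matrix; $(b)$ whether the gap $\gamma$ can be made independent of the machine; and $(c)$ whether a single task can have a capacity that is not a computable real number.

\end{document}
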